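# Nearly Instance-Optimal Hopsets in Congested Clique

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a fast Congested Clique algorithm can find a hopset that is about as sparse as the best hopset *of its input graph*. Suppose that an undirected graph with polynomially bounded weights has a $(\beta,\epsilon)$-hopset with $s$ edges. For any $0<\delta\le1$, our randomized algorithm finds an $(O(\beta\log(n)/\delta),\epsilon+\delta)$-hopset with $2s+O(n)$ edges in $O(\log^2(n)/\delta)$ rounds. It uses the unbounded local computation that the model allows.

We then show that the logarithmic loss in the hopbound is nearly optimal, assuming the non-uniform Exponential Time Hypothesis. For every $\eta>0$ there is a constant $\delta>0$ for which no polylogarithmic-round algorithm can reduce the loss to $(\log n)^{1-\eta}$, even if it may output $O(s)+\tilde O(n)$ edges. Under the same hypothesis, a constant loss requires polynomially many rounds.

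## 1 Introduction

The Congested Clique model consists of $n$ nodes that communicate in synchronous rounds. In a round, each pair of nodes exchanges $O(\log n)$ bits. Every node initially knows its own edges in an input graph, and local computation is free.

Many distance algorithms in this model are built on hopsets. A $(\beta,\epsilon)$-hopset is a set of additional edges that preserves distances and gives every pair of nodes a $(1+\epsilon)$-approximate shortest path with at most $\beta$ hops. Its size is the space we pay, and its hopbound $\beta$ is the number of Bellman–Ford iterations that a later query needs.

The worst-case tradeoff between these quantities has been studied extensively. Every graph has a hopset with $O(n^{1+1/(2^{k+1}-1)})$ edges and hopbound $O(k/\epsilon)^k$ [13, 16], and there are nearly matching lower bounds for fixed $k$ and small $\epsilon$ [1]. A particular graph, however, may have much better hopsets than these bounds promise.

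In Congested Clique, Censor-Hillel et al. [5] construct hopsets with $\tilde O(n^{3/2})$ edges in polylogarithmic time, and Nazari [22] does so with $\tilde O(n^{1+1/k})$ edges for constant $k$. Following Cohen [8], Nazari separates small clusters from big ones. Each small cluster is sent to one node, which runs the worst-case construction of [16] on it. But this node sees the whole cluster and computes for free, so it could find an *optimal* solution instead. This suggests the following question.

> Can locally optimal solutions be combined into a hopset whose size is close to the minimum for the given graph? How much must the hopbound grow for any fast algorithm to achieve this?

We show that a logarithmic factor suffices, and give conditional evidence that essentially nothing smaller does.

### 1.1 Our contribution

**Congested Clique algorithm.** Let $\mathrm{OPT}(\beta,\epsilon)$ be the minimum size of a $(\beta,\epsilon)$-hopset of the input graph. Input graphs are connected and undirected, with positive integer weights polynomial in $n$.

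**Theorem 1.** *Let $\beta\ge1$, $0\le\epsilon\le1$, $0<\delta\le1$ and $1\le t\le\log^2 n$. There is a Congested Clique algorithm, with unbounded local computation, that runs in $O(\log^2(n)/\delta)$ rounds and with high probability outputs an $(O(\beta t/\delta),\epsilon+\delta)$-hopset of size at most*
$$n^{1/t}\cdot\mathrm{OPT}(\beta,\epsilon)+O(n).$$

For $t=\log n$ the size is $2\,\mathrm{OPT}(\beta,\epsilon)+O(n)$. The constructions of [5, 13, 22], and the faster restricted hopsets of [4, 11], have only worst-case size guarantees. Theorem 1 inherits every existential bound, for all graphs or for any graph class, up to the stated losses. The algorithm need not know which class its input belongs to. It can also start from a space budget.

**Corollary 2.** *Given $s\ge n$ and $\epsilon,\delta$ as above, let $\beta^*$ be the least hopbound with $\mathrm{OPT}(\beta^*,\epsilon)\le s$. In $O(\log^2(n)/\delta)$ rounds we can compute, with high probability, an $(O(\beta^*\log(n)/\delta),\epsilon+\delta)$-hopset of size $O(s)$.*

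**Lower bound.** Unconditional lower bounds in this model face a circuit complexity barrier [12]. We therefore assume the non-uniform Exponential Time Hypothesis (ETH), stated in Section 2.

**Theorem 3.** *Assume non-uniform ETH. For every $0<\eta<1$ there are constants $\delta,\alpha>0$ such that the following holds for every constant $C\ge1$. Consider a Congested Clique algorithm, with unbounded local computation, that is given $G$ and $\beta$. Suppose that with probability at least $2/3$ it outputs a $(t\beta,\delta)$-hopset of size at most $C\cdot\mathrm{OPT}(\beta,0)+n\log^C n$.*

1. *If $t=(\log n)^{1-\eta}$, it cannot run in $2^{O((\log n)^{\eta/2})}$ rounds.*
2. *If $t\ge1$ is a constant, it cannot run in $O(n^{\alpha/t^{1+\eta}})$ rounds.*

Thus, under this hypothesis, the exponent of $\log n$ in the loss $O(\log(n)/\delta)$ is optimal. This holds even when the algorithm only has to compete with *exact* hopsets. We do not know whether the dependence on $1/\delta$ is optimal.

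**Related work.** Dinitz, Koranteng and Nazari [9] introduced the minimum hopset problem in the centralized setting. They give approximation algorithms, and hardness results for directed graphs. Chalermsook et al. [6] prove bicriteria hardness for directed shortcuts. These hardness results concern polynomial time, and do not by themselves restrict nodes that compute for free. In the LOCAL model, where messages are unbounded, solving clusters optimally is a standard method for covering problems [3, 7, 14]. We are not aware of earlier work on minimum hopsets in Congested Clique.

### 1.2 Overview of techniques

**Hopset construction.** We sample about $\sqrt n$ nodes and let $r(v)$ be the distance from $v$ to the sample, as in Thorup and Zwick [23]. The sample plays the role of the big cluster centers of [8, 22]. With $O(n)$ edges, it reduces the problem to serving pairs $u,v$ at distance $O(r(u)/t)$.

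We assign these pairs to small clusters using the random shifts of Miller, Peng and Xu [21]. Treating each distance scale separately could charge an optimal edge once per scale. We avoid this by using a single partition, in which distances near $v$ are measured in units of $r(v)/t$. The overlap analysis is the one that Chang and Li [7] use for covering programs.

**Lower bound.** In $T$ rounds a node sees $O(Tn\log n)$ bits, so truth tables simulate the algorithm by a circuit of size $2^{O(Tn\log n)}$. To contradict ETH we must therefore encode a formula in a graph with *far fewer nodes than the formula has clauses*. This is the main difficulty.

We reduce from set cover. Each set becomes a path with $D$ hops, and choosing the set means shortcutting the path. The paths share their nodes heavily, yet a nearly shortest walk cannot stray far from any of them. We obtain such paths from a variant of the convexity constructions of Hesse [15] and Abboud, Bodwin and Pettie [1]. Our variant staggers the levels of the hierarchy, so that the tolerated stretch does not depend on their number.

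We then join these paths in a structure of large girth, a device also used for spanner hardness in [10]. A small cover gives hopbound $O(D)$. If there is no small cover, every small hopset misses a chain of $D$ paths, and so needs $\Omega(D^2)$ hops. The construction has room for $D=(\log n)^{1-\eta}$.

## 2 Models and Notation

We write $d(u,v)$ for the distance in $G=(V,E,w)$, and $B(u,x)$ for the set of nodes within distance $x$ of $u$. A set $H$ of weighted edges is a $(\beta,\epsilon)$-hopset if two conditions hold. Every edge $xy\in H$ has weight at least $d(x,y)$, and every pair $u,v$ is joined in $G\cup H$ by a path with at most $\beta$ edges and length at most $(1+\epsilon)d(u,v)$. We write $\log$ for the binary logarithm.

**Models.** We use the unicast Congested Clique and count rounds in the worst case. Each output edge must be known to its endpoints.

*Non-uniform ETH* states that satisfiability of 3-CNF formulas with $N$ clauses has no Boolean circuits of size $2^{o(N)}$. By the sparsification lemma [17], this follows from the usual formulation in terms of variables.

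## 3 Algorithmic Tools

**Routing.** If each node sends and receives $O(xn)$ messages, where $x\ge1$, then all messages can be delivered in $O(x)$ rounds [18].

**Distances.** We use two algorithms of Censor-Hillel et al.

**Lemma 4** ([5]). *For $K\le n^{2/3}$, every node can learn its $K$ nearest nodes and their exact distances in $O(\log^2 n)$ rounds. Also, $(1+\delta)$-approximate distances from $O(\sqrt n)$ sources can be computed in $O(\log^2(n)/\delta)$ rounds.*

**Short PCPs.** A Label Cover instance is a bipartite graph with alphabets $\Sigma_L,\Sigma_R$ and a map $\phi_f:\Sigma_L\to\Sigma_R$ for each edge $f$. A labeling satisfies $f$ if $\phi_f$ maps the label of its left end to the label of its right end. The value of the instance is the largest fraction of edges that a labeling satisfies.

**Lemma 5** (Bafna, Minzer and Vyas [2, Theorem 1.2]). *For every constant $\theta>0$, a 3-CNF formula of size $N$ can be mapped in polynomial time to a Label Cover instance of size $N\log^{O(1)}N$ with constant-size alphabets. The value is $1$ if the formula is satisfiable, and at most $\theta$ otherwise.*

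**Simulation by circuits.** The next observation is elementary. Lingas [19] uses a sequential simulation in a similar spirit to bound local running times.

**Lemma 6.** *Consider a randomized algorithm that runs for $T\ge1$ rounds on $n$-node graphs, after which node $1$ outputs a bit. There is a circuit of size $2^{O(Tn\log n)}$ that, whenever some bit is output with probability at least $2/3$, computes that bit from the input graph.*

*Proof.* There are $2^{O(n^2\log n)}$ inputs. By Chernoff and union bounds, we can fix $O(n^2\log n)$ choices of the random bits whose majority answer is right on all the inputs in question. For each choice, every message bit and output bit is a function of the $O(Tn\log n)$ bits that one node has seen. Implement these functions by their truth tables. ∎

## 4 Small clusters using low-diameter decomposition

Let $c_0$ be a sufficiently large constant, and set $K=\lceil c_0\sqrt n\ln n\rceil$ and $q=\lceil c_0t\rceil$. Put each node in a set $A$ independently with probability $n^{-1/2}$. With high probability $|A|=O(\sqrt n)$ and $A$ meets the $K$ nearest nodes of every node. We condition on this event.

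Let $p(v)$ be a node of $A$ nearest to $v$, and put
$$r(v)=d(v,p(v)),\qquad \rho(v)=\frac{r(v)}{8q}.$$
Note that $|r(u)-r(v)|\le d(u,v)$. The *view* of $v\notin A$ is the subgraph $G_v$ induced by $B(v,r(v)/3)$.

**Lemma 7.** *Each view has at most $K$ nodes, and each node lies in at most $K$ views. In $O(\log^2n)$ rounds, every node can learn its view and all values of $r$.*

*Proof.* Fewer than $K$ nodes are closer to $v$ than $r(v)$, which gives the first claim. If $u$ lies in $G_v$, then $r(u)\ge2r(v)/3>d(u,v)$, which gives the second.

By Lemma 4, each $v$ learns $r(v)$ and the nodes of $G_v$. It broadcasts $r(v)$ and sends the list of these nodes to each of them. They reply with their edges into the list. Each node sends and receives $O(K^2)=O(n\log^2n)$ messages. ∎

Define an unweighted graph $\Lambda$ on $V\setminus A$, in which distinct nodes $u,v$ are adjacent if $d(u,v)\le2\max(\rho(u),\rho(v))$.

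**Lemma 8.** *Every node within distance $q$ of $v$ in $\Lambda$ lies in $G_v$. From its view and the values of $r$, node $v$ can find these nodes and their $\Lambda$-distances from $v$.*

*Proof.* Take a path in $\Lambda$ that starts at $v$ and has at most $q$ edges. Let $r^*$ be the largest value of $r$ on it. Replacing its edges by shortest paths gives a walk in $G$ of length at most $q\cdot2r^*/(8q)=r^*/4$. Hence $r^*\le r(v)+r^*/4$, so the walk has length at most $r(v)/3$.

The walk therefore lies in $G_v$, where it certifies each $\Lambda$-edge of the path. No false edge is certified, since distances in $G_v$ are at least those in $G$. ∎

**The partition.** Let $\lambda=\ln(n)/(6t)$. Each $c\notin A$ draws an independent integer shift $\sigma_c\ge0$, with $\Pr[\sigma_c\ge i]=e^{-\lambda i}$ for $i\ge0$. Each $u\notin A$ joins the cluster of a center $c$ that maximizes $\sigma_c-d_\Lambda(c,u)$, breaking ties by identifier. For $x\notin A$, let $\nu(x)$ count the clusters that contain $x$ or a $\Lambda$-neighbor of $x$. For $x\in A$, put $\nu(x)=0$.

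**Lemma 9.** *We have $\mathbb E[\nu(x)]\le n^{1/(2t)}$ for every $x$. With high probability all shifts are less than $q$. In that case the partition can be computed from the views in $O(1)$ rounds, and $B(u,2\rho(u))$ lies in $G_c$ whenever $u$ joins $c$.*

*Proof.* Let $x\notin A$. For $c$ in the $\Lambda$-component of $x$, let $Y_c=\sigma_c-d_\Lambda(c,x)$ and $Y'_c=\max_{c'\ne c}Y_{c'}$. If $c$ is counted in $\nu(x)$, then $Y_c\ge Y_c'-2$. Conditioning on the other shifts gives
$$\Pr[Y_c\ge Y'_c-2]\le e^{3\lambda}\Pr[Y_c\ge Y'_c+1].$$
The events on the right are disjoint for different $c$. Summing gives $\mathbb E[\nu(x)]\le e^{3\lambda}=n^{1/(2t)}$.

A shift is at least $q$ with probability at most $n^{-c_0/6}$. Suppose that none is. Since $u$ itself has a nonnegative score, its center is within $\Lambda$-distance $q-1$. By Lemma 8, $u$ can find its center once the shifts are broadcast. Every node of $B(u,2\rho(u))$ is outside $A$, and is either $u$ or a $\Lambda$-neighbor of $u$. By Lemma 8 it lies in $G_c$. ∎

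## 5 Congested Clique Hopset Construction

A *demand* of $u\notin A$ is a pair $(u,v)$ with $d(u,v)\le\rho(u)$. A graph *serves* this demand if it has a $u$–$v$ path with at most $\beta$ hops and length at most $(1+\epsilon)d(u,v)$. By Lemma 9, a center knows all demands of its members, together with their exact distances.

> **Algorithm 1.** Set $\delta'=\delta/7$.
> 1. Sample $A$ and collect the views.
> 2. Perform $q$ independent trials. In each trial:
>    - Compute the partition of Section 4.
>    - Each center $c$ finds, by exhaustive search, a smallest set $H_c$ of pairs in $G_c$ such that $G_c\cup H_c$ serves all demands of its members. Pairs are weighted by their distance in $G_c$.
>    - Each center broadcasts $|H_c|$.
> 3. Keep the sets $H_c$ from the trial that minimizes $\sum_c|H_c|$.
> 4. For each $v\notin A$, add the edge $v\,p(v)$ with weight $r(v)$.
> 5. Add a clique on $A$, weighted by $(1+\delta')$-approximate distances.

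No added edge is shorter than the distance between its ends. We now prove Theorem 1.

**Hopbound.** Fix a shortest $u$–$v$ path $\pi$, of length $W$. Call a node $x$ on $\pi$ *near* if $r(x)\le\delta'W$.

Consider a subpath in which no node, except possibly the last, is near. We traverse it greedily. From the current node $x$, we go to the last node of the subpath within distance $\rho(x)$, using a path that serves this demand. If we have not reached the end, we then take one edge of $\pi$.

Each such move uses at most $\beta+1$ hops. Each move but the last advances by more than $\rho(x)>\delta'W/(8q)$. So the subpath is replaced by a path with $O(\beta q/\delta')$ hops and stretch $1+\epsilon$.

If $\pi$ has no near node, we are done. Otherwise, let $x$ and $y$ be its first and last near nodes. We traverse the subpaths from $u$ to $x$ and from $v$ to $y$ as above, and join them by $x,p(x),p(y),y$. In both cases we use $O(\beta t/\delta)$ hops.

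**Size.** Steps 4 and 5 add $O(n)$ edges. For the rest, fix a minimum $(\beta,\epsilon)$-hopset $H^*$, and for every demand fix a path that serves it in $G\cup H^*$.

Suppose that $u$ joins $c$, and take the fixed path of a demand of $u$. Replacing its $H^*$-edges by shortest paths gives a walk from $u$ of length at most $2\rho(u)$. By Lemma 9 this walk lies in $G_c$. So the $H^*$-edges used by the members of $c$, reweighted by their distances in $G_c$, are a feasible choice for $H_c$.

Pick an endpoint $x_f$ of each $f\in H^*$. Every cluster that uses $f$ is counted in $\nu(x_f)$. Hence
$$\sum_c|H_c|\le Z:=\sum_{f\in H^*}\nu(x_f),\qquad \mathbb E[Z]\le n^{1/(2t)}|H^*|.$$
By Markov's inequality, $Z>n^{1/t}|H^*|$ has probability at most $n^{-1/(2t)}$. This happens in all $q$ trials with probability at most $n^{-c_0/2}$.

**Stretch.** The greedy parts have stretch $1+\epsilon$. The middle part has length at most
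$$r(x)+r(y)+(1+\delta')\bigl(d(x,y)+r(x)+r(y)\bigr)\le d(x,y)+7\delta'W.$$
The whole path therefore has length at most $(1+\epsilon+\delta)W$.

**Round Complexity.** Step 1 takes $O(\log^2n)$ rounds, and the trials take $O(q)=O(\log^2n)$ rounds. By Lemma 7, delivering the chosen edges involves $O(K^2)$ messages per node, and so takes $O(\log^2n)$ rounds. Step 4 takes one round, and Step 5 takes $O(\log^2(n)/\delta)$ rounds by Lemma 4. This proves Theorem 1. ∎

**Application to a space budget.** For Corollary 2, set $t=\log n$. In each trial, let the centers solve their problems for every power of two $\beta\le2n$. Broadcasting all the sizes takes $O(\log^2n)$ rounds in total. Choose the least $\beta$ for which some trial has $\sum_c|H_c|\le2s$. By the size analysis, $\beta\le2\beta^*$ with high probability. ∎

## 6 Lower Bound on the Loss in Hopbound

We first construct the paths that will represent sets. We then reduce set cover to the hopset problem, and finally choose the parameters.

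### Rigid paths

**Lemma 10.** *Let $\ell\ge32$ be a power of two, and let $L\ge2$ and $b\ge1$ be integers. Put $D=\ell^L$ and $\gamma=1/(40\ell^2)$. There is an unweighted graph $X$, constructible in time polynomial in its size, whose edges are partitioned into $m$ shortest paths of length $D$, such that:*

1. *$2^b\le m\le2^{2b(2\log\ell)^L}$, and $X$ has $(D+1)m/2^b$ nodes.*
2. *For each path $P$ of the partition, every walk of length at most $(1+\gamma)D$ between the ends of $P$ uses at least $3D/4$ edges of $P$.*

*Proof.* **Construction.** Let $b_i=b(2\log\ell)^i$. Put $Z_0=\{0,1\}^b$, and $Z_i=\mathbb Z_\ell^{b_{i-1}}\times\mathbb Z_\ell^{b_{i-1}}$ for $1\le i\le L$. We call the two factors *half* $0$ and *half* $1$. An element $z\in Z_i$ has a binary representation $\langle z\rangle\in\{0,1\}^{b_i}$, which we regard as a vector in $\mathbb Z_\ell^{b_i}$.

The nodes of $X$ are the tuples $(h,z_1,\dots,z_L)$ with $z_i\in Z_i$ and *height* $h\in\{0,\dots,D\}$. Certain heights are *checkpoints*:

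- The $0$-checkpoints are $0,\dots,D-1$.
- For $1\le i<L$, the $i$-checkpoints are the odd multiples of $\ell^i/2$ in $[0,D]$.
- The $L$-checkpoints are $0$ and $D$.

Let $\mathrm{par}_i(h)$ be the parity of the number of $i$-checkpoints in $[0,h]$.

A node of height $h<D$ has one edge to height $h+1$ for each *label* $z_0\in Z_0$. We say that these edges cross *step* $h$. The upper end is obtained as follows. For every $i\in\{1,\dots,L\}$ such that $h$ is an $(i-1)$-checkpoint,
$$\text{add }(-1)^{\mathrm{par}_i(h)}\langle z_{i-1}\rangle\text{ to half }\mathrm{par}_{i-1}(h)\text{ of }z_i.$$
All updates use the values at the lower end.

For a fixed label this map is triangular, and hence is a bijection between consecutive heights. The upward paths from height $0$ to height $D$ with a constant label therefore partition the edges. They are shortest paths, and there are $m=2^{b_0+\dots+b_L}\le2^{2b_L}$ of them. This proves property 1.

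**Periodicity.** Fix one of these paths, $P$. For $i\ge1$, an *$i$-block* is an interval $[a,a+\ell^i]$ between consecutive $i$-checkpoints. Its *inner checkpoints* are the $(i-1)$-checkpoints in $[a,a+\ell^i)$. There are $\ell/2$ of them for each value of $\mathrm{par}_{i-1}$.

We claim that on $P$, for $i<L$, the value of $z_i$ at an $i$-checkpoint $h$ depends only on $\mathrm{par}_i(h)$. For $i=0$ this holds because the label is constant. Suppose that $z_{i-1}$ takes the values $y_0,y_1$ at its checkpoints, according to parity. Then across an $i$-block, $z_i$ changes by
$$\pm(\ell/2)\bigl(\langle y_0\rangle,\langle y_1\rangle\bigr).\tag{1}$$
The sign alternates between consecutive blocks, and the claim follows by induction.

**Calm checkpoints.** Let $\omega$ be a walk of length at most $(1+\gamma)D$ from the bottom of $P$ to its top. It crosses every step an odd number of times. A *run* is a maximal interval of heights, of positive length, all of whose steps are crossed more than once. The runs have total length at most $\gamma D/2$.

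Call a $0$-checkpoint $h$ *calm* if step $h$ is crossed once. For $i\ge1$, call an $i$-checkpoint *calm* if all visits of $\omega$ to that height have the same $z_i$. A calm $i$-checkpoint is *correct* if this value of $z_i$ (the label, when $i=0$) agrees with $P$.

An $i$-checkpoint that is not calm lies in a run of length at least $\ell^{i-1}/2$. For $i\le1$ this is immediate. For $i\ge2$, the walk can change $z_i$ only by crossing a step at an $(i-1)$-checkpoint. All of these are at least $\ell^{i-1}/2$ away, and the walk must go there and return. In particular, both $L$-checkpoints are calm, because $\ell^{L-1}/2>\gamma D/2$. They are then also correct.

**Block claim.** *Suppose that both ends of an $i$-block are correct and its inner checkpoints are calm. Then its inner checkpoints are correct. Moreover, some subwalk of $\omega$ crosses the whole block and agrees with $P$ in $z_i$ at every node.*

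To see this, take a subwalk that goes from the bottom of the block to its top and stays inside the block. By calmness, the crossings at each inner checkpoint contribute a single net term $\pm\langle z_{i-1}\rangle$ to $z_i$. The total change is given by (1).

So for each parity $j$, a sum of $\ell/2$ zero-one vectors equals $(\ell/2)\langle y_j\rangle$ modulo $\ell$. All coordinates on both sides lie in $[0,\ell/2]$, so the equality holds over the integers. Every coordinate on the right is $0$ or $\ell/2$, which forces every summand to equal $\langle y_j\rangle$. Thus the inner checkpoints are correct, and the subwalk updates $z_i$ exactly as $P$ does.

**Safe steps.** Call a step $h$ *safe* if $2\ell^{L-1}\le h\le D-2\ell^{L-1}$ and the distance from $h$ to every run $I$ exceeds $4\ell^2|I|$. The first condition excludes at most $4D/\ell\le D/8$ steps. The second excludes at most $\sum_I10\ell^2|I|\le D/8$ steps. It remains to show that $\omega$ crosses every safe step on an edge of $P$.

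Let $h$ be safe. Every $i$-checkpoint within distance $2\ell^{i+1}$ of $h$ is calm, since otherwise its run would be too close to $h$. We show by downward induction that every $i$-checkpoint within distance $2\ell^i$ of $h$ is correct.

This holds for $i=L$. Now take an $(i-1)$-checkpoint within distance $2\ell^{i-1}$ of $h$. It is an inner checkpoint of an $i$-block that lies within distance $2\ell^i$ of $h$. (For $i<L$, the first safety condition puts this block inside $[0,D]$.) The block claim applies, which completes the induction.

In particular, step $h$ is crossed once, with the label of $P$. For each $i$, apply the block claim to the $i$-block containing step $h$. The resulting subwalk contains this unique crossing, so the crossing agrees with $P$ in $z_i$. It is therefore an edge of $P$. ∎

### From set cover to hopsets

A set system has *degree at most $\Delta$* if each set has at most $\Delta$ elements and each element lies in between $1$ and $\Delta$ sets. We write $\tau$ for the size of its minimum cover.

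**Lemma 11.** *Consider a set system of degree at most $\Delta$, with at most $R$ sets and at most $R$ elements. Let $X$ be as in Lemma 10, and suppose that $m\ge\Delta+2$ and $m^{15D}\le R$. In polynomial time we can build a connected graph $G$ with $n=O(RD/2^b)$ nodes and integer weights $O(D^2)$, where $n$ depends only on $R$ and $X$, such that:*

1. *$\mathrm{OPT}(10D,0)\le\tau$.*
2. *Every $(\beta',\gamma/30)$-hopset with $\beta'<D^2/8$ has at least $\tau/2-2Dn$ edges.*

*Proof.* **Placement.** Let $M=\lceil4R/m\rceil$. Take $M$ copies of $X$, and $M$ further nodes called *connectors*. We build an auxiliary graph $\Gamma$ whose vertices are the sets, the elements, the copies and the connectors. It starts with the incidence edges of the set system. We then add *placement edges* one at a time, joining each set $S$ to a copy $X_S$, and each element $e$ to two connectors $a_e,a'_e$.

Each time, we choose a copy or connector whose degree is less than $m$ and whose current distance from the set or element is at least $14D$. Such a choice exists. At most $2R/m\le M/2$ candidates have degree $m$. Since all degrees are at most $m$, at most $m^{14D}\le M/4$ candidates are too close.

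Every cycle containing a placement edge has length greater than $14D$, as we see by considering its last-added placement edge. Hence:

$(\ast)$ *Every walk in $\Gamma$ of length less than $14D$ between the ends of a placement edge uses that edge.*

**The graph.** Give each set $S$ its own path $P_S$ from the partition of $X_S$, with ends $x_S,y_S$. Let $G_0$ consist of the copies and the connectors, with the following additional edges.

- Within each copy, join every nonadjacent pair by an edge of weight $2D$.
- For every $e\in S$, add *attachments* $a_ex_S$ and $a'_ey_S$, of weight $D$ and *type* $(e,S)$.

An attachment of type $(e,S)$ at a connector $c$ corresponds to the path $c,e,S,X_S$ in $\Gamma$. In this way walks in $G_0$ map to walks in $\Gamma$. By $(\ast)$, a connector has at most one attachment into each copy, so types are well defined.

Consider a walk from $a_e$ to $a'_e$ in $G_0$. It has a positive even number of attachments. If it has exactly two, its image has the form $a_e,e',S,X_S,S',e'',a'_e$. Then $(\ast)$ forces $e'=e''=e$ and $S=S'$. With four or more attachments its length is at least $4D$. We obtain:

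$(\ast\ast)$ *The distance from $a_e$ to $a'_e$ in $G_0$ is $3D$. Every walk between them of length less than $4D$ consists of two attachments of type $(e,S)$, for some $S\ni e$, and an $x_S$–$y_S$ walk inside the copy $X_S$.*

We get $G$ from $G_0$ by two more additions. First, consider each pair of connectors that attach to a common copy and are not of the form $\{a_e,a'_e\}$. Join them by a *bypass* edge, whose weight is the length of a shortest path between them in $G_0$ with no interior connector. Second, add an apex joined to all other nodes by edges of weight $2D^2$.

On the nodes of $G_0$ we have $d_G=\min(d_{G_0},4D^2)$. The number of nodes is $M+M(D+1)m/2^b+1=O(RD/2^b)$.

**Property 1.** For each set $S$ in a minimum cover, add the edge $x_Sy_S$ with weight $D$. Pairs that contain the apex, or are at distance $4D^2$, need at most two hops. Any other pair has a shortest path in $G_0$. Cut this path at its connectors.

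There are at most $2D-1$ pieces between consecutive connectors, since each has length at least $2D$. Each such piece is replaced either by a bypass or, if its ends are $a_e,a'_e$, by the path $a_e,x_S,y_S,a'_e$ for a chosen set $S\ni e$. Neither replacement increases the length. Each of the at most two remaining pieces has at most $2D+1$ hops, since a copy has diameter at most $2D$. The total is less than $10D$ hops.

**Property 2.** Let $H$ be such a hopset. For each $f\in H$ that avoids the apex and has weight less than $4D^2$, fix a shortest path $Q_f$ in $G_0$ between its ends. It is no longer than $f$.

Each such $f$ *selects* at most one set. If $Q_f$ has an attachment, then $f$ selects the set in the type of one of its attachments. Otherwise, $f$ selects $S$ if more than half of the edges of $Q_f$ lie on $P_S$.

Call a pair of distinct elements $\{e,e'\}$ *blocked* if some $Q_f$ enters a connector by an attachment of $e$ and leaves it by an attachment of $e'$. Each $Q_f$ blocks fewer than $2D$ pairs. So at most $|H|$ elements belong to $4D$ or more blocked pairs, and we call these elements *heavy*. An element is *free* if it is not heavy and lies in no selected set.

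We will show that at most $4DM$ elements are free. The selected sets, together with one set for each heavy or free element, form a cover. This gives $\tau\le2|H|+4DM$, which implies property 2.

Suppose that more than $4DM$ elements are free. Regard each free element $e$ as an edge $a_ea'_e$ on the $M$ connectors. This graph has a subgraph of minimum degree greater than $4D$. In that subgraph we can greedily find a walk
$$c_0,e_1,c_1,\dots,e_D,c_D$$
whose consecutive elements are distinct and do not form a blocked pair. We call it the *chain*. It consists of placement edges, so by $(\ast)$ it is a simple path in $\Gamma$.

By $(\ast\ast)$, $d(c_0,c_D)\le3D^2$. So $G\cup H$ has a $c_0$–$c_D$ path $\pi$ with at most $\beta'$ hops and length at most $3D^2+\gamma D^2/10<4D^2$. This path avoids the apex. Expand its bypasses into their defining paths, and its hopset edges $f$ into $Q_f$. The result is a walk $\omega$ in $G_0$ that is no longer than $\pi$. It has fewer than $4D$ attachments.

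We claim that $\omega$ visits $c_{i-1}$ before it first visits $c_i$. In $\Gamma$, follow the chain from $c_{i-1}$ back to $c_0$, then the image of $\omega$ up to its first visit to $c_i$, and then the edge $c_ie_i$. This walk has length less than $14D$. By $(\ast)$ it uses the edge $c_{i-1}e_i$, and it can do so only within the image of $\omega$. The claim follows.

Let $\omega_i$ be the part of $\omega$ between its first visits to $c_{i-1}$ and $c_i$. It has length at least $3D$. Call it *tight* if its length is at most $(3+\gamma)D$. Fewer than $D/10$ parts are not tight. So there are at least $D-2-3D/10\ge D/2$ indices $i$ for which $\omega_{i-1},\omega_i,\omega_{i+1}$ are all tight. Fix such an $i$.

By $(\ast\ast)$, the walk passes through the start of $\omega_i$ on attachments of $e_{i-1}$ and $e_i$, and through its end on attachments of $e_i$ and $e_{i+1}$. Neither pair is blocked, and the expansion of a bypass has no interior connector. Hence $\omega_i$ is the expansion of a subpath $\pi_i$ of $\pi$.

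This subpath contains no bypass, since its only connectors are $c_{i-1}$ and $c_i$, and no bypass joins them. The two attachments of $\omega_i$ have type $(e_i,S)$ for some $S\ni e_i$. The set $S$ is not selected, because $e_i$ is free. So for every hopset edge $f$ on $\pi_i$, the path $Q_f$ has no attachment, and it has at least as many edges off $P_S$ as on $P_S$.

Between its attachments, $\omega_i$ is a walk of length at most $(1+\gamma)D$ between the ends of $P_S$. It is too short to use an edge of weight $2D$, so Lemma 10 applies. At least $3D/4$ of its edge traversals are on $P_S$, and at most $(1/4+\gamma)D$ are off $P_S$. The paths $Q_f$ therefore account for at most $(1/4+\gamma)D$ of the traversals on $P_S$. Each remaining traversal is a hop of $\pi_i$, so $\pi_i$ has at least $D/4$ hops.

Summing over $i$, the path $\pi$ has at least $D^2/8>\beta'$ hops, a contradiction. ∎

### Hard set systems

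The next lemma combines Lemma 5 with standard expander regularization and the set cover reduction of Lund and Yannakakis [20]. We include the proof because we need bounded degree.

**Lemma 12.** *For every constant $C'\ge1$ there is a constant $\Delta$ with the following property. A 3-CNF formula with $N$ clauses can be mapped in polynomial time to an integer $s$, with $N\le s\le N\log^{O(1)}N$, and a set system of degree at most $\Delta$ with at most $\Delta s$ sets and $\Delta s$ elements. If the formula is satisfiable then $\tau\le s$, and otherwise $\tau>C's$.*

*Proof.* Apply Lemma 5 with $\theta=1/(3C'^2)$. By taking disjoint copies, we may assume that the edge set $F$ has size at least $N$. Let $F_w$ be the set of edges at a vertex $w$. On each $F_w$ place an explicit $\Delta_0$-regular expander, allowing loops and parallel edges. Choose the constant $\Delta_0$ so that all nontrivial normalized eigenvalues have absolute value at most $\theta/(2\sqrt{|\Sigma|})$, where $\Sigma$ is the larger alphabet.

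Form a new instance whose vertices are the pairs $(w,f)$ with $f\in F_w$. For each $f=uv$, each neighbor $f'$ of $f$ in $F_u$, and each neighbor $f''$ of $f$ in $F_v$, join $(u,f')$ to $(v,f'')$ with the map $\phi_f$. This instance is $\Delta_0^2$-regular and has $s=2|F|$ vertices. It has value $1$ if the old instance does.

Given a labeling of the new instance, let $\mu_w$ be the distribution of labels on the vertices $(w,\cdot)$. Let $\mu_{w,f}$ be the distribution on the neighbors of $f$ in $F_w$. By the eigenvalue bound and Cauchy–Schwarz, the average of $\|\mu_{w,f}-\mu_w\|_1$ over $f\in F_w$ is at most $\theta/2$. Labeling each old vertex $w$ independently from $\mu_w$ thus loses at most $\theta$ in expected value. For an unsatisfiable formula, the new value is therefore at most $2\theta$.

Now create a set for each new vertex and each of its labels. Create an element $(g,J)$ for each new edge $g=xy$ and each $J\subseteq\Sigma_R$. This element lies in the set $(y,j)$ if $j\in J$, and in the set $(x,i)$ if $\phi_g(i)\notin J$. The degree is bounded, and a satisfying labeling gives a cover of size $s$.

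Conversely, a cover of size at most $C's$ gives each vertex $x$ a list $\mathcal L_x$ of labels. Taking $J=\Sigma_R\setminus\mathcal L_y$ shows that some $i\in\mathcal L_x$ has $\phi_g(i)\in\mathcal L_y$. Random labels from the lists thus satisfy $g$ with probability at least $4/(|\mathcal L_x|+|\mathcal L_y|)^2$. By regularity, $|\mathcal L_x|+|\mathcal L_y|$ averages at most $2C'$ over the edges. By convexity the value is at least $1/C'^2>2\theta$, so the formula is satisfiable. ∎

### Proof of Theorem 3

Choose a power of two $\ell\ge32$ with $2\log\ell\le\ell^{\eta/2}$. Set
$$\delta=\frac{\gamma}{30}=\frac1{1200\ell^2},\qquad \alpha=\frac1{60(80\ell^2)^2}.$$
Suppose that there is an algorithm with the round bound excluded in item 1 or item 2.

**Parameters.** Take a formula with $N$ clauses, where $N$ is large. Apply Lemma 12 with $C'=2C+3$, and let $R=\Delta s$. Let $t_0=(\log R)^{1-\eta}$ for item 1, and $t_0=t$ for item 2. Let $D=\ell^L$ be the least power with $L\ge2$ and $D>80t_0$, so that $D\le80\ell^2t_0$. Finally, put
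$$b=\left\lfloor\frac{\log R}{30D^{1+\eta/2}}\right\rfloor.$$
For item 1 we have $b=\Omega((\log R)^{(\eta+\eta^2)/2})$. For item 2 we have $2^{b/2}=\Omega(R^{\alpha/t^{1+\eta}})$. In both cases $2^{b/2}$ grows faster than every power of $\log N$.

Since $(2\log\ell)^L\le D^{\eta/2}$, Lemma 10 gives $m^{15D}\le2^{30bD^{1+\eta/2}}\le R$ and $m\ge2^b\ge\Delta+2$. Lemma 11 then yields a graph with $D<n=O(RD/2^b)$ nodes, so its weights are polynomial in $n$. In particular $n\le R$. Hence on this graph the algorithm has $t\le t_0$ and runs for $T=O(2^{b/2})$ rounds. Moreover, both $n\log^Cn$ and $Dn$ are $o(s)$.

**Deciding the formula.** Run the algorithm with $\beta=10D$. In one more round, node $1$ learns the size of the output $H$. With probability at least $2/3$, the following hold.

- If the formula is satisfiable, then $\mathrm{OPT}(\beta,0)\le s$, so $|H|\le Cs+o(s)\le(C+1)s$.
- If it is unsatisfiable, we use $t\beta\le10t_0D<D^2/8$. Lemma 11 gives $|H|\ge(2C+3)s/2-o(s)>(C+1)s$.

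So node $1$ decides satisfiability with probability at least $2/3$. Lemma 6 turns this procedure into a circuit, and the logarithm of its size is
$$O(Tn\log n)=O\!\left(\frac{RD\log R}{2^{b/2}}\right)=o(N).$$
The values of $n$, $\beta$ and the threshold depend only on $s$. We include one such circuit for each of the polynomially many values of $s$, and compose them with the polynomial-time reductions. This gives circuits of size $2^{o(N)}$ for 3-SAT, contradicting non-uniform ETH. ∎

## References

1. A. Abboud, G. Bodwin, S. Pettie. A hierarchy of lower bounds for sublinear additive spanners. *SIAM J. Comput.*, 2018.
2. M. Bafna, D. Minzer, N. Vyas, with an appendix by Z. Yun. Quasi-linear size PCPs with small soundness from HDX. arXiv:2407.12762.
3. L. Barenboim, M. Elkin, C. Gavoille. A fast network-decomposition algorithm and its applications to constant-time distributed computation. *Theor. Comput. Sci.*, 2018.
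4. H. D. Bui, S. Chandra, Y.-J. Chang, M. Dory, D. Leitersdorf. Improved all-pairs approximate shortest paths in Congested Clique. *PODC*, 2024.
5. K. Censor-Hillel, M. Dory, J. H. Korhonen, D. Leitersdorf. Fast approximate shortest paths in the Congested Clique. *PODC*, 2019.
6. P. Chalermsook, Y. Jiang, S. Mukhopadhyay, D. Nanongkai. Shortcuts and transitive-closure spanners approximation. arXiv preprint, 2025.
7. Y.-J. Chang, Z. Li. The complexity of distributed approximation of packing and covering integer linear programs. *PODC*, 2023.
8. E. Cohen. Polylog-time and near-linear work approximation scheme for undirected shortest paths. *J. ACM*, 2000.
9. M. Dinitz, A. Koranteng, Y. Nazari. Approximation algorithms for optimal hopsets. arXiv:2502.06522.
10. M. Dinitz, G. Kortsarz, R. Raz. Label cover instances with large girth and the hardness of approximating basic $k$-spanner. *ACM Trans. Algorithms*, 2016.
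11. M. Dory, M. Parter. Exponentially faster shortest paths in the Congested Clique. *J. ACM*, 2022.
12. A. Drucker, F. Kuhn, R. Oshman. On the power of the congested clique model. *PODC*, 2014.
13. M. Elkin, O. Neiman. Linear-size hopsets with small hopbound, and distributed routing with low memory. arXiv:1704.08468.
14. M. Ghaffari, F. Kuhn, Y. Maus. On the complexity of local distributed graph problems. *STOC*, 2017.
15. W. Hesse. Directed graphs requiring large numbers of shortcuts. *SODA*, 2003.
16. S.-E. Huang, S. Pettie. Thorup–Zwick emulators are universally optimal hopsets. *Inf. Process. Lett.*, 2019.
17. R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.*, 2001.
18. C. Lenzen. Optimal deterministic routing and sorting on the congested clique. *PODC*, 2013.
19. A. Lingas. A note on solving problems of substantially super-linear complexity in $N^{o(1)}$ rounds of the congested clique. arXiv:2405.15270.
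20. C. Lund, M. Yannakakis. On the hardness of approximating minimization problems. *J. ACM*, 1994.
21. G. L. Miller, R. Peng, S. C. Xu. Parallel graph decompositions using random shifts. *SPAA*, 2013.
22. Y. Nazari. Sparse hopsets in Congested Clique. *OPODIS*, 2019.
23. M. Thorup, U. Zwick. Approximate distance oracles. *J. ACM*, 2005.
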